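# SWITCHING FUNCTIONS, LIE BRACKETS, AND A SHORT PROOF OF THE TWO-SWITCHING THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a smooth system $\dot x=f+ug$, $|u|\le1$, in three dimensions, near a point where both triples $(g,[f,g],[f\pm g,[f,g]])$ are linearly independent. By a theorem of Agrachev, Gamkrelidze and Schättler, sufficiently short time-optimal bang-bang trajectories there switch at most twice. We give a proof that needs only the Maximum Principle and elementary calculus. Its main point is that, along a short extremal with three switchings, the second variation is dominated by two positive terms, given by the slopes of the switching function at the first and last switchings. Abnormal extremals require no separate treatment, and the number of switchings is not assumed to be finite.

## §1. Introduction.

The Maximum Principle alone does not bound the number of switchings of short optimal trajectories in three dimensions, since arbitrarily short extremals may switch many times. This note gives a short, self-contained proof of the following known bound, in the form in which it appears in Sussmann [9].

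**Theorem 1.1.** *Consider the system*

$$\dot x=f(x)+ug(x),\qquad x\in\Omega,\quad |u|\le1, \tag{1.1}$$

*where $\Omega\subseteq\mathbb R^3$ is open and $f,g$ are $C^\infty$ vector fields. Suppose that $(g,[f,g],[f-g,[f,g]])$ and $(g,[f,g],[f+g,[f,g]])$ are both bases at a point $\bar p\in\Omega$. Then, for some neighborhood $U$ of $\bar p$ and some $T>0$, no time-optimal bang-bang trajectory that lies in $U$ and has duration at most $T$ has more than two switchings.*

(Controls are measurable and trajectories are absolutely continuous. A trajectory $\gamma:[a,b]\to\Omega$ is *time-optimal* if no trajectory goes from $\gamma(a)$ to $\gamma(b)$ in time less than $b-a$. It is *bang-bang* if it is generated by a control with values in $\{-1,1\}$. A time $t\in[a,b]$ is a *switching* unless it has a neighborhood in $[a,b]$ on which $\gamma$ is an integral curve of one of the fields $f\pm g$.)

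The theorem is due to Schättler [6] (see also [5]) and to Agrachev and Gamkrelidze [1]. Sussmann had obtained it in [8] under an additional independence hypothesis. In [9] he derived the full statement from an envelope theorem, by embedding the trajectory in a family of quasi-extremals and showing that almost all members of the family are normal.

The work closest to ours is the second-order method of [1], developed further by Agrachev and Sigalotti [3]. It rests on a general necessary condition: a quadratic form $Q=\sum_{i<j}\alpha_i\alpha_j\sigma_{ij}$, in the variations $\alpha_i$ of the durations of the arcs, must be nonpositive on a certain subspace. The condition is then applied by computing the coefficients $\sigma_{ij}$, of which there are six for four arcs. (Our account of this earlier work follows [4], [7] and [9].)

We use the same form $Q$ and shorten both parts of that argument.

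First, we do not invoke the general necessary condition. The one case that we need is proved in §2, by appending a fifth arc and following a level curve of a submersion from $\mathbb R^5$ to $\mathbb R^4$. No index theory or second-order open mapping theorem is involved.

Second, we do not expand the $\sigma_{ij}$. The coefficients $\sigma_{01}$ and $\sigma_{23}$ are exactly twice the slopes of the switching function at the outer switchings. We show in §3 that the other four terms of $Q$ combine into a single bracket of two small vector fields, which is negligible. This makes it unnecessary to find the relation between the durations of the two middle arcs, or to distinguish cases by the orientations of the two bases.

These two shortcuts are the contribution of the note. The form $Q$ and its role come from [1], the exponential notation is the one used in [9], and the estimate of the switching function at the start of §3 is of a standard kind.

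## §2. Trajectories with four arcs.

Put $X=f-g$ and $Y=f+g$. Vector fields are viewed as differential operators, with $[Z,W]=ZW-WZ$, so that

$$Y-X=2g,\qquad [X,Y]=2[f,g].$$

We write $pZ$ for the value of $Z$ at $p$, and $t\mapsto pe^{tZ}$ for the integral curve through $p$. Flows thus compose from left to right. The pullback of $W$ by $e^{tZ}$ is denoted by $e^{t\,\mathrm{ad}_Z}W$. Its flow is $e^{tZ}e^{sW}e^{-tZ}$, and its derivative with respect to $t$ is $e^{t\,\mathrm{ad}_Z}[Z,W]$. The operator $e^{t\,\mathrm{ad}_Z}$ preserves brackets and fixes $Z$.

An *adjoint vector* along a trajectory $\gamma$ with control $u$ is a nowhere vanishing solution of $\dot\lambda=-\lambda\,(Df+uDg)(\gamma)$. Its *switching function* is $\varphi=\langle\lambda,g(\gamma)\rangle$. The only result of control theory that we quote is this part of the Pontryagin Maximum Principle (see [2, Chapter 12]): *a time-optimal trajectory, with control $u$, has an adjoint vector such that*

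$$u(t)\varphi(t)=|\varphi(t)|\quad\text{for almost every }t. \tag{2.1}$$

For any smooth field $W$, the adjoint equation gives $\frac{d}{dt}\langle\lambda,W(\gamma)\rangle=\langle\lambda,[f+ug,W](\gamma)\rangle$ almost everywhere. Hence $\varphi$ is of class $C^1$, its derivative is absolutely continuous, and

$$\dot\varphi=\langle\lambda,[f,g](\gamma)\rangle,\qquad \ddot\varphi=\langle\lambda,[f+ug,[f,g]](\gamma)\rangle\ \text{ a.e.} \tag{2.2}$$

The adjoint equation also says that $\lambda$ is transported by the flow. That is, if $u$ is constant between the times $s$ and $s+t$, and $Z=f+ug$, then

$$\langle\lambda(s+t),W(\gamma(s+t))\rangle=\langle\lambda(s),(e^{t\,\mathrm{ad}_Z}W)(\gamma(s))\rangle. \tag{2.3}$$

Now let $\tau_0<\tau_1<\dots<\tau_4$. Let $\gamma$ be an *$XYXY$ trajectory*, with control equal to $-1,1,-1,1$ on the four successive intervals. Suppose that it has an adjoint vector for which

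$$\varphi(\tau_1)=\varphi(\tau_2)=\varphi(\tau_3)=0<\varphi(\tau_4). \tag{2.4}$$

Write $t_i=\tau_{i+1}-\tau_i$, $q=\gamma(\tau_2)$ and $\ell(W)=\langle\lambda(\tau_2),qW\rangle$. We transport to a neighborhood of $q$ the fields of the four arcs, together with the field of a fifth arc to be attached at the end:

$$Z_0=e^{-t_1\mathrm{ad}_Y}X,\quad Z_1=Y,\quad Z_2=X,\quad Z_3=e^{t_2\mathrm{ad}_X}Y,\quad Z_4=e^{t_2\mathrm{ad}_X}e^{t_3\mathrm{ad}_Y}X .$$

Each difference $Z_i-Z_{i-1}$ is the field $\pm2g$ transported from $\gamma(\tau_i)$, with the plus sign for odd $i$. So (2.3) and (2.4) give

$$\ell(Z_0)=\ell(Z_1)=\ell(Z_2)=\ell(Z_3)=\ell(Z_4)+2\varphi(\tau_4). \tag{2.5}$$

Likewise $[Z_0,Z_1]=e^{-t_1\mathrm{ad}_Y}[X,Y]$ and $[Z_2,Z_3]=e^{t_2\mathrm{ad}_X}[X,Y]$, so

$$\ell([Z_0,Z_1])=2\dot\varphi(\tau_1),\qquad \ell([Z_2,Z_3])=2\dot\varphi(\tau_3). \tag{2.6}$$

Here is the case of the Agrachev–Gamkrelidze condition that we need.

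**Theorem 2.1.** *Let $\gamma$ be an $XYXY$ trajectory of (1.1) with an adjoint vector satisfying (2.4). Assume that $q(Z_1-Z_2)$ and $q(Z_3-Z_1)$ are linearly independent, and that there are real numbers $\alpha_0,\dots,\alpha_3$ with*

$$\sum_{i=0}^3\alpha_i=0,\qquad \sum_{i=0}^3\alpha_i\,qZ_i=0,\qquad Q:=\sum_{0\le i<j\le3}\alpha_i\alpha_j\,\ell([Z_i,Z_j])>0. \tag{2.7}$$

*Then $\gamma$ is not time-optimal.*

PROOF. For $z=(z_0,\dots,z_4)$ near $0$, define

$$F(z)=qe^{z_0Z_0}e^{z_1Z_1}\cdots e^{z_4Z_4},\qquad \Psi(z)=\big(F(z),\,z_0+\dots+z_4\big)\in\mathbb R^4 .$$

Since $\gamma(\tau_0)=qe^{-t_1Y}e^{-t_0X}$, the definition of the $Z_i$ gives

$$\gamma(\tau_0)\,e^{(t_0+z_0)X}e^{(t_1+z_1)Y}e^{(t_2+z_2)X}e^{(t_3+z_3)Y}e^{z_4X}=F(z)\,e^{t_2X}e^{t_3Y}.$$

The right side is $\gamma(\tau_4)$ when $F(z)=q$. It therefore suffices to find a small $z$ with $z_4>0$ and $\Psi(z)=(q,-\varepsilon)$ for some $\varepsilon>0$.

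The differential of $\Psi$ at $0$ is $z\mapsto(\sum z_i\,qZ_i,\sum z_i)$. By (2.5), the independent vectors $q(Z_1-Z_2)$ and $q(Z_3-Z_1)$ lie in $\ker\lambda(\tau_2)$, while $q(Z_4-Z_3)$ does not. So the image of the differential contains $\mathbb R^3\times\{0\}$, and hence is all of $\mathbb R^4$. Thus $\Psi$ is a submersion on a small open neighborhood $N$ of $0$, and its level set through $0$ is a smooth curve. By (2.7) we can parametrize this curve as $z(r)$, with $z(0)=0$ and $z'(0)=\alpha:=(\alpha_0,\dots,\alpha_3,0)$.

Let $V=\sum\alpha_iZ_i$. With the operators applied to the coordinate functions, we have

$$D^2F(0)(\alpha,\alpha)=q\Big(\sum_i\alpha_i^2Z_i^2+2\sum_{i<j}\alpha_i\alpha_jZ_iZ_j\Big)=qV^2+\sum_{i<j}\alpha_i\alpha_j\,q[Z_i,Z_j],$$

and $qV^2=0$ because $qV=0$. Differentiate $F(z(r))=q$ twice at $r=0$ and apply $\lambda(\tau_2)$. Using $\sum z_i''(0)=0$ and (2.5), we obtain

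$$0=Q+\sum_{i=0}^4z_i''(0)\,\ell(Z_i)=Q-2\varphi(\tau_4)\,z_4''(0).$$

So $z_4''(0)>0$. Since $z_4(0)=z_4'(0)=0$, we have $z_4(r)>0$ for small $r\ne0$. The set $\Psi(N\cap\{z_4>0\})$ therefore contains $(q,0)$. This set is open, because $\Psi$ is a submersion, so it also contains $(q,-\varepsilon)$ for small $\varepsilon>0$. $\square$

## §3. Proof of Theorem 1.1.

Let $U$ be an open ball centered at $\bar p$, such that $\overline U\subset\Omega$ and both triples are bases at every point of $\overline U$. The constant $c$ below, and the constants implicit in $O(\cdot)$, depend only on $f$, $g$ and $U$. We impose finitely many smallness conditions on $T$, which also depend only on these data.

Suppose that $\gamma:[a,b]\to U$ is time-optimal and bang-bang, with $b-a\le T$ and at least three switchings. We will show that Theorem 2.1 applies to a piece of $\gamma$.

*The switching function.* Choose an adjoint vector satisfying (2.1). For small $T$, Gronwall's inequality allows us to scale it so that $1\le\|\lambda\|\le2$ on $[a,b]$. By (2.1), a switching in $(a,b)$ is a zero of $\varphi$, and $a$ or $b$ can be a switching only if it is a limit of zeros lying in $(a,b)$. So $\varphi$ has at least three zeros in $(a,b)$.

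Since $u=\pm1$, formula (2.2) and the choice of $U$ give a constant $c>0$ such that, almost everywhere,

$$|\varphi|+|\dot\varphi|+|\ddot\varphi|\ge2c,\qquad \ddot\varphi=O(1).$$

By Rolle's theorem $\dot\varphi$ has a zero, so $\dot\varphi=O(T)$ and $\varphi=O(T^2)$. For small $T$ it follows that $|\ddot\varphi|\ge c$ almost everywhere.

Call an interval $[s,s']$, with $s<s'$, an *arch* if $\varphi$ vanishes at $s$ and $s'$ but nowhere in between. On an arch the control is almost everywhere constant, so $\varphi$ is smooth there. Taylor's formula, applied at each end, gives

$$|\dot\varphi(s)|\ge\tfrac c2(s'-s),\qquad |\dot\varphi(s')|\ge\tfrac c2(s'-s). \tag{3.1}$$

In particular, the ends of an arch are simple zeros, and hence isolated ones.

Because $\varphi$ does not vanish identically on any interval, there is an arch in $(a,b)$. A third zero in $(a,b)$ lies on one side of it. The nearest zero on that side bounds a second arch, adjacent to the first. We thus have three consecutive simple zeros $\tau_1<\tau_2<\tau_3$ in $(a,b)$.

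Replacing $(g,u)$ by $(-g,-u)$ preserves the hypotheses and reverses the sign of $\varphi$, so we may assume that $\varphi>0$ on $(\tau_1,\tau_2)$. Take $\tau_0$ slightly smaller than $\tau_1$, and $\tau_4$ slightly larger than $\tau_3$. By (2.1), the restriction of $\gamma$ to $[\tau_0,\tau_4]$ is an $XYXY$ trajectory, and it satisfies (2.4). We adopt the notation of §2 for it. Both $\dot\varphi(\tau_1)$ and $\dot\varphi(\tau_3)$ are positive, so (2.6) and (3.1) give

$$\ell([Z_0,Z_1])\ge ct_1,\qquad \ell([Z_2,Z_3])\ge ct_2. \tag{3.2}$$

*The choice of the $\alpha_i$.* Put $\delta=t_1+t_2\le T$. For a vector field, an $O$-estimate will refer to both its value and its first derivatives at $q$. We have

$$Z_0-Z_2=t_1A,\qquad Z_3-Z_1=t_2B,$$

where

$$A=\int_0^1e^{-st_1\mathrm{ad}_Y}[X,Y]\,ds,\qquad B=\int_0^1e^{st_2\mathrm{ad}_X}[X,Y]\,ds .$$

Flows depend smoothly on time and on the initial point, and $\overline U$ is compact. So both $A$ and $B$ equal $2[f,g]+O(\delta)$.

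By (2.5), the vectors $qA$, $qB$ and $q(Z_1-Z_2)=2\,qg$ lie in the plane $\ker\lambda(\tau_2)$. Since $\|g\wedge[f,g]\|$ has a positive lower bound on $\overline U$, the quantity $\|qg\wedge qB\|$ has a uniform positive lower bound when $T$ is small. This gives the independence hypothesis of Theorem 2.1. It also shows that the vector $q(A-B)$, which is $O(\delta)$, can be written as

$$q(A-B)=\mu\,qB+\nu\,q(Z_1-Z_2),\qquad \mu,\nu=O(\delta).$$

With these two numbers, the vector field

$$R=A-(1+\mu)B-\nu(Z_1-Z_2)$$

satisfies $qR=0$ and $R=O(\delta)$. Multiplying by $t_1t_2$ gives $t_1t_2R=\sum_{i=0}^3\alpha_iZ_i$, with

$$\alpha_0=t_2,\qquad \alpha_1=t_1(1+\mu-\nu t_2),\qquad \alpha_2=-t_2(1-\nu t_1),\qquad \alpha_3=-t_1(1+\mu).$$

These numbers add up to zero and $qR=0$, so the first two conditions in (2.7) hold. For small $T$ we also have

$$\alpha_0\alpha_1\ge\tfrac12t_1t_2,\qquad \alpha_2\alpha_3\ge\tfrac12t_1t_2. \tag{3.3}$$

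*The sign of $Q$.* Let $S=\alpha_0Z_0+\alpha_1Z_1$, so that $S=O(\delta)$. The four terms $\alpha_i\alpha_j[Z_i,Z_j]$ with $i\in\{0,1\}$ and $j\in\{2,3\}$ add up to

$$[S,\ \alpha_2Z_2+\alpha_3Z_3]=[S,\ t_1t_2R-S]=t_1t_2\,[S,R].$$

Since $S$ and $R$ are both $O(\delta)$, we have $\ell([S,R])=O(\delta^2)$. Therefore, by (3.2) and (3.3),

$$Q=\alpha_0\alpha_1\,\ell([Z_0,Z_1])+\alpha_2\alpha_3\,\ell([Z_2,Z_3])+t_1t_2\,\ell([S,R])\ \ge\ t_1t_2\Big(\frac c2\,\delta-O(\delta^2)\Big),$$

which is positive when $T$ is small.

By Theorem 2.1, the restriction of $\gamma$ to $[\tau_0,\tau_4]$ can be replaced by a faster trajectory with the same endpoints. This contradicts the optimality of $\gamma$, and Theorem 1.1 follows. $\square$

## REFERENCES

[1] Agrachev, A.A., and R.V. Gamkrelidze, "Symplectic geometry for optimal control," in *Nonlinear Controllability and Optimal Control*, H.J. Sussmann ed., M. Dekker, New York, 1990, pp. 263–277.

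[2] Agrachev, A.A., and Yu.L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer-Verlag, Berlin, 2004.

[3] Agrachev, A.A., and M. Sigalotti, "On the local structure of optimal trajectories in $\mathbb R^3$," *SIAM J. Control Optim.* 42 (2003), pp. 513–531.

[4] Barilari, D., U. Boscain, E. Le Donne and M. Sigalotti, "Sub-Finsler structures from the time-optimal control viewpoint for some nilpotent distributions," *J. Dyn. Control Syst.* 23 (2017), pp. 547–575.

[5] Schättler, H., "On the local structure of time-optimal bang-bang trajectories in $\mathbb R^3$," *SIAM J. Control Optim.* 26 (1988), pp. 186–204.

[6] Schättler, H., "Regularity properties of optimal trajectories: recently developed techniques," in *Nonlinear Controllability and Optimal Control*, H.J. Sussmann ed., M. Dekker, New York, 1990.

[7] Sigalotti, M., "Bounds on time-optimal concatenations of arcs for two-input driftless 3D systems," arXiv:1911.10811, 2019.

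[8] Sussmann, H.J., "Envelopes, conjugate points, and optimal bang-bang extremals," in *Algebraic and Geometric Methods in Nonlinear Control Theory*, M. Fliess and M. Hazewinkel eds., D. Reidel, Dordrecht, 1986, pp. 325–346.

[9] Sussmann, H.J., "Envelopes, higher-order optimality conditions, and Lie brackets," Report SYCON-89-18, Rutgers Center for Systems and Control, 1989; also in *Proc. 1989 IEEE Conference on Decision and Control*.
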